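# Limits of Spectrum-Based Complexity Analysis of Adaptive Nesterov–Todd Step Interior-Point Methods for Semidefinite Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** Wang, Bai, Gao and Wang showed that the feasible full Nesterov–Todd step method reduces the duality gap by a factor $e^L$ in about $\sqrt{2n}\,L$ iterations. We study how far adaptive steps can improve this bound. The right-hand side of the scaled Newton system may be any function of the scaled iterate, chosen with full knowledge of the data. Our lower bounds apply to analyses that carry only the spectrum of $XS$ from one iteration to the next. With a common primal and dual step, the best such bound for semidefinite optimization is asymptotically $\sqrt{n/2}\,L$, and adaptivity does not improve the optimal rate for any $n\ge2$. In linear optimization, a choice among three step lengths beats this bound by a constant factor for large $n$. With separate primal and dual steps, no such analysis for semidefinite optimization goes below $(0.5-o(1))\sqrt n\,L$. We give a method that attains $\lceil 0.55\sqrt{n+1}\,L\rceil$ from a well-centered start, using one factorization and an exact convex search in four variables per iteration.

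**Keywords** Interior-point methods · Semidefinite optimization · Adaptive steps · Lower bounds

**Mathematics Subject Classification** 90C22 · 90C51

## 1 Introduction

Full step interior-point methods (IPMs) were analyzed for linear optimization (LO) by Roos et al. [2]. De Klerk [3] extended them to semidefinite optimization (SDO) using the Nesterov–Todd (NT) direction [4]. Darvay [5] introduced a different right-hand side for the Newton system, which Wang and Bai [6] carried over to SDO. Later, Wang, Bai, Gao and Wang [1] sharpened the quadratic convergence estimate for the full NT-step. Their feasible algorithm uses the barrier update $\theta=1/\sqrt{2n}$ and has the iteration bound $\sqrt{2n}\log(n\mu^0/\varepsilon)$. They propose adaptive steps as a research topic, expecting practical gains only.

A step can be adapted in many ways. One may select the barrier parameter after solving the Newton system [2, 7], search along a line with a potential function [8], or change the kernel function [9]. One may also use different primal and dual step lengths, as in the plane search of [10] and in SDPT3 [11]. The usual analyses of such methods assume a condition on the eigenvalues of $XS$ and derive a condition on the next eigenvalues, valid for all problem data.

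Lower bounds on the order of the iteration count are known for particular methods; see Todd and Ye [12] and Mut and Terlaky [13]. The worst case of one Newton step for self-concordant functions was studied by De Klerk et al. [14] and Hildebrand [15]. These results do not determine the best constant over all primal-dual directions and step rules, or whether it is the same for LO and SDO.

The purpose of this paper is to address these questions for analyses of the kind just described. We call a gap reduction $1-\theta$ per iteration *certifiable* if such an analysis proves it (Definition 3.1). The limiting values of $\theta\sqrt n$ are as follows.

| Steps | Problems | $\theta\sqrt n$ as $n\to\infty$ |
|---|---|---|
| Algorithm of [1] | SDO | $0.707$ in [1]; can fail at $1.8$ (Example 3.1) |
| Adaptive, common | SDO | best certifiable value is $\sqrt2$ (Theorem 4.2) |
| Three step lengths, common | LO | more than $\sqrt2$ is certifiable (Theorem 4.3) |
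| Adaptive, separate | SDO | best certifiable value is in $[1.82,\,2]$ (Corollary 5.1) |

The lower bounds come from problems with a single constraint matrix that does not commute with the iterate. One such problem limits all adaptive choices at once. The problem changes from step to step, so these bounds limit what an analysis can prove. They do not exhibit one problem on which every method is slow.

For the upper bounds we use Darvay's direction and the circular cone neighborhoods of Sturm and Zhang [16] and Berkelaar et al. [17]. The infeasible algorithm of [1] is not treated.

Section 2 contains three matrix inequalities, and Sect. 3 defines the steps and the analyses. The lower bounds and the comparison with LO are in Sect. 4. Section 5 presents the method with separate steps, and Sect. 6 concludes.

## 2 Preliminaries

We write $E$ for the identity matrix, $e$ for the all-one vector, and $e_j$ for the unit vectors. On the space $\mathbf S^n$ of symmetric matrices we use $\langle A,B\rangle=\mathrm{Tr}(AB)$. The norm $\|\cdot\|$ is the Frobenius or Euclidean norm.

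For $X,S\succeq0$, the *spectrum* $v(X,S)$ is the vector of square roots of the eigenvalues of $XS$, in any order. Thus $\|v(X,S)\|^2=\mathrm{Tr}(XS)$. We put $F(X,S):=e^Tv(X,S)$, and we denote the sum of the $r$ smallest entries of $v$ by $\sigma_r(v)$.

The first formula is known, and goes back to Alberti [18].

**Lemma 2.1** *Let $X,S\succ0$. Then*
$$2F(X,S)=\min_{W\succ0}\ \langle W^{-1},X\rangle+\langle W,S\rangle .$$
*Hence $F$ is concave, and the gradient of $2F$ is $(W^{-1},W)$ for a minimizer $W$.*

*Proof* Both sides are invariant under $(X,S)\mapsto(BXB^T,B^{-T}SB^{-1})$. By NT scaling we may assume $X=S$. The formula then follows from $W+W^{-1}\succeq2E$, with equality at $W=E$. Finally, $2F$ is smooth on positive definite pairs, so its gradient is that of a linear majorant touching it. □

**Lemma 2.2** *Let $Y,Z\succeq0$ have the same $r$-dimensional range and be inverse to each other on it. Then, for all $X,S\succeq0$,*
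$$\langle Y,X\rangle+\langle Z,S\rangle\ge2\sigma_r(v(X,S)).$$

*Proof* By continuity we may assume $X,S\succ0$. Let the columns of $B$ be an orthonormal basis of the range. Put $X'=B^TXB$ and $S'=(B^TS^{-1}B)^{-1}$. Since $S'\preceq B^TSB$, Lemma 2.1 shows that the left-hand side is at least $2F(X',S')$.

The eigenvalues of $XS$ are the min-max values of $h^TXh/h^TS^{-1}h$ on $\mathbf R^n$. Those of $X'S'$ are its min-max values on the range of $B$. By the Courant–Fischer theorem, the $i$th smallest eigenvalue of $X'S'$ is at least that of $XS$. □

**Lemma 2.3** *Let $W\succ0$ and $\kappa=\frac12\mathrm{Tr}(W+W^{-1}-2E)$. Then*
$$\|W-E\|+\|W^{-1}-E\|\le2\sqrt{\kappa^2+2\kappa}.$$

*Proof* Write the eigenvalues of $W$ as $\exp(u_i)$, and put $k_i=\cosh u_i-1$ and $s_i=\sinh u_i$. Then $s_i^2=k_i^2+2k_i$ and $\kappa=\sum k_i$. Define
$$A=2\|k\|^2+2\kappa,\qquad \Theta=k^Ts,\qquad M=\kappa^2+2\kappa .$$
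The two norms are $\sqrt{A\pm2\Theta}$, and $A\le2M$. After squaring twice, the claim becomes
$$\Theta^2\ge M(A-M)=M(2\|k\|^2-\kappa^2).$$

Let $a=\max k_i$ and $l=\kappa-a$. If $a\le l$, the right-hand side is nonpositive. Otherwise,
$$2\|k\|^2-\kappa^2\le(a-l)^2,\qquad |\Theta|\ge a\sqrt{a^2+2a}-l\sqrt{l^2+2l}>0 .$$
Expanding the square gives
$$\Theta^2-M(a-l)^2\ge2al\Big(al+a+l-\sqrt{a(l+2)\cdot l(a+2)}\Big),$$
which is nonnegative by the arithmetic-geometric mean inequality. □

## 3 Adaptive NT-steps

### 3.1 The SDO Problems

We consider the pair
$$\min\{\langle C,X\rangle:\langle A_i,X\rangle=b_i,\ i=1,\dots,m,\ X\succeq0\},$$
$$\max\Big\{b^Ty:\sum_{i=1}^m y_iA_i+S=C,\ S\succeq0\Big\},$$
with linearly independent $A_i\in\mathbf S^n$ and $n\ge2$. The duality gap of a feasible pair is $\mathrm{Tr}(XS)$. LO is the case of diagonal data and iterates.

### 3.2 Common and Separate Steps

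Let $(X,S)$ be strictly feasible. Let $D\succ0$ be its NT scaling matrix, so that
$$V:=D^{-1}XD^{-1}=DSD .$$
We do not divide by $\sqrt\mu$, so the eigenvalues of $V$ form the spectrum $v(X,S)$. Let $\Pi^\perp$ be the orthogonal projection onto the span of the matrices $DA_iD$, and let $\Pi$ be the complementary projection.

A *separate step* is given by two real functions $f$ and $g$:
$$D_X=\Pi f(V),\quad D_S=\Pi^\perp g(V),\quad X^+=D(V+D_X)D,\quad S^+=D^{-1}(V+D_S)D^{-1}.$$
It is a *common step* if $f=g$. In that case it solves the scaled NT system with $D_X+D_S=f(V)$. Since $D_X\perp D_S$, we always have
$$\mathrm{Tr}(X^+S^+)=\|V\|^2+\langle V,D_X+D_S\rangle. \tag{1}$$

The functions may depend on the data and the history in any way, and they absorb the step lengths. The step of [1] has $f(v)=\mu/v-v$, and Darvay's step has $f(v)=2(\sqrt\mu-v)$. Adaptive barrier updates, line searches and kernel function directions all give common steps. Second-order correctors and other scalings are not included.

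### 3.3 Certifiable Rates

**Definition 3.1** A *certificate* for a class of steps is a sequence of nonempty sets $\mathcal N_0,\mathcal N_1,\dots$ of positive spectra with the following property. For every problem of order $n$ and every strictly feasible pair with spectrum in $\mathcal N_k$, some step of the class leads either to a strictly feasible pair with spectrum in $\mathcal N_{k+1}$ or to a feasible pair with zero gap.

A number $\theta\in(0,1)$ is *certifiable* if, for some certificate and some constant $M$, we have $\|v\|^2\le M(1-\theta)^k$ for all $k$ and all $v\in\mathcal N_k$. The suprema of the certifiable numbers for common and separate steps are denoted by $\theta_n^{\rm com}$ and $\theta_n^{\rm sep}$.

In [1], $\mathcal N_k$ is a $\delta$-neighborhood of the $\mu_k$-center. In a predictor-corrector analysis the sets alternate in width. In a potential reduction analysis they are sublevel sets of the potential.

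### 3.4 The Classic Step on a Single Problem

We first give two limits on the results of [1] that hold for any method of analysis.

**Example 3.1** *For each $c\ge1.8$ and all large $n$, the feasible algorithm of [1] with $\theta=c/\sqrt n$ leaves the cone on some LO problem, although it starts on the central path.*

Take a unit vector $u\in\mathbf R^{n-2}$ with entries $O(n^{-1/2})$ and $e^Tu=1.8\sqrt{n-2}/c$. Let the primal affine space be the line through $x^0=(0.9,1.8,e)$ with direction $(1,-1,-u)$. Let the cost vector be $s^0=(x^0)^{-1}$, and let $\mu^0=1$.

The first step is zero. The next two have the form
$$\Delta x=a(1,-1,-u),\qquad \Delta s_i=(\mu-x_is_i-s_i\Delta x_i)/x_i,$$
where $\Delta s\perp(1,-1,-u)$. At both steps, the last $n-2$ coordinates satisfy $x_i,s_i=1+O(n^{-1/2})$ and $\mu-x_is_i=-\theta+O(1/n)$. As $n\to\infty$, the equation for $a$ therefore tends to
$$a\Big(1+\frac{s_1}{x_1}+\frac{s_2}{x_2}\Big)=1.8+\Big(\frac1{x_1}-s_1\Big)-\Big(\frac1{x_2}-s_2\Big).$$
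The first solution is $a\approx0.70777$. It gives $(x_1,x_2)\approx(1.60777,1.09223)$ and $(s_1,s_2)\approx(0.23732,0.77400)$. The second solution is $a\approx1.1007>x_2$, so $x_2$ becomes negative.

**Example 3.2** *The convergence neighborhood $\delta\le2^{-1/4}$ of [1] cannot be widened to $\delta<1$.*

Here $\mu=1$ and $\delta=\frac12\|V^{-1}-V\|$. Take the constraint $x_1+x_2=5$ with $x=(4,1)$ and $s=(1.445,0.82)$, so that $\delta^2\approx0.9981$. One full step gives $x\approx(2.8360,2.1640)$ and $s\approx(0.6705,0.0455)$. The next gives $x_1\approx-0.017$.

## 4 Lower Bounds for Adaptive NT-steps

### 4.1 A Potential Function

For an integer $N\ge2$, define $\omega$ and $t=t_N\in(0,1)$ by
$$\omega=\sqrt{1-1/N},\qquad t+\frac1t=1+\frac1\omega. \tag{2}$$
Then $(1-t)^2=t(1/\omega-1)$, so $1-t_N^2\sim\sqrt{2/N}$.

In Sects. 4.1 and 4.2 we assume $n=rN$, with $r=1$ for common steps and $r=2$ for separate steps. For $v\ge0$, let $\psi(v)$ be the nonnegative root $\psi$ of
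$$\|v\|^2=2\psi\,\sigma_r(v)+2r\omega\psi^2. \tag{3}$$
This function is positively homogeneous of degree one.

**Lemma 4.1** *One has $t^2\|v\|^2\le2r\omega\,\psi(v)^2\le\|v\|^2$.*

*Proof* Let $v\ne0$ and $x=\sqrt{2r\omega}\,\psi(v)/\|v\|$. By (3), $x\le1$. Since $\sigma_r(v)\le r\|v\|/\sqrt n$, equation (3) also gives
$$\Big(\frac1x-x\Big)^2\le\frac2{N\omega}=\Big(\frac1\omega-1\Big)(2+2\omega)\le\Big(\frac1\omega-1\Big)\Big(\frac1\omega+3\Big)=\Big(\frac1t-t\Big)^2 .$$
Hence $x\ge t$. □

The next lemma supplies the weights from which the hard problems are built.

**Lemma 4.2** *Let $v>0$ satisfy $\psi(v)=1/t$, and let $I$ index $r$ smallest entries of $v$. There is a vector $z>0$, constant on $I$ and constant off $I$, such that $c:=e^Tz/r>1$ and*
$$\|v-z\|^2=r(c^2-1),\qquad 2z^Tv\le\|v\|^2-2r\omega. \tag{4}$$

*Proof* Let $u$ be the indicator vector of $I$, and put $z^0=u+(1/\omega-\omega)e$. Using $N(1/\omega-\omega)=1/\omega$, we find
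$$e^Tz^0=r(1+1/\omega),\qquad (e^Tz^0)^2/r-\|z^0\|^2=r(1+2\omega). \tag{5}$$

Put $w=z^0-u/t$. By (2), its entries on $I$ equal $t-\omega$, and
$$\|w\|^2=r(t^2-2\omega t+1)=r(1+2\omega)(1-t)^2 .$$
Equation (3) says that $\|v-u/t\|^2=r(1+2\omega)/t^2$. The Cauchy–Schwarz inequality and (2) now give
$$w^Tv=w^T\Big(v-\frac ut\Big)+\frac{w^Tu}{t}\le\frac rt\big[(1+2\omega)(1-t)+t-\omega\big]=r\omega\Big(\frac1{t^2}-1\Big).$$
Adding $u^Tv/t=\sigma_r(v)/t$ and using (3), we obtain $2v^Tz^0\le\|v\|^2-2r\omega$.

Thus the function
$$\eta\mapsto\|v\|^2-2\eta\,v^Tz^0+r-\eta^2r(1+2\omega)$$
is nonnegative at $\eta=1$, and it has a root $\eta\ge1$. Take $z=\eta z^0$. By (5), the root equation is the equality in (4). It also gives
$$\|v\|^2-2z^Tv=\eta^2r(1+2\omega)-r\ge2r\omega. \qquad\square$$

### 4.2 The Hard Problems

**Lemma 4.3** *For every $v>0$ there is an SDO problem with one constraint, and a strictly feasible pair with spectrum $v$, with the following property. Every common step (if $r=1$) or separate step (if $r=2$) with $X^+,S^+\succeq0$ satisfies*
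$$\psi(v(X^+,S^+))\ge t\,\psi(v).$$

*Proof* By homogeneity assume $\psi(v)=1/t$. Take $z$ and $c$ from Lemma 4.2. Let $s=\sqrt{c^2-1}$, and let $p$ be the unit vector with $p_i=\sqrt{z_i/(rc)}$.

- If $r=1$, put $P=Q=pp^T$.
- If $r=2$, obtain $q$ from $p$ by changing the sign at one index of $I$ and at half of the indices outside $I$. Then $q\perp p$. Put $P=pp^T+qq^T$ and $Q=pp^T-qq^T$.

Define
$$V=\mathrm{Diag}(v),\quad U=\mathrm{Diag}(v-z),\quad O=cP-\mathrm{Diag}(z),\quad A_1=sQ-U .$$
The matrix $O$ has zero diagonal, and $A_1\ne0$ because $Q$ is not diagonal. Take $C=V$ and $b_1=\langle A_1,V\rangle$. The pair $X=S=V$ is strictly feasible, with $D=E$.

For any step, $D_X\perp A_1$ and $D_S$ is a multiple of $A_1$. By (4), $\|sQ\|=\|U\|$, so $sQ+U$ is orthogonal to $A_1$ and hence to $D_S$. Put $Y=cP+sQ$ and $Z=cP-sQ$. Since $Y-V=O+A_1$ and $Z-V=O-(sQ+U)$, we get
$$\langle Y-V,D_X\rangle+\langle Z-V,D_S\rangle=\langle O,D_X+D_S\rangle. \tag{6}$$

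We claim that the right-hand side is zero. For a common step, $D_X+D_S$ is diagonal, which suffices. For a separate step, it is a diagonal matrix plus a multiple of $A_1$. In that case $Q$ has zero diagonal, so $\langle O,A_1\rangle=sc\langle P,Q\rangle=0$.

Because $(c+s)(c-s)=1$, Lemma 2.2 applies to $Y$ and $Z$. Write $v^+=v(X^+,S^+)$. From (6), (1) and (4),
$$2\sigma_r(v^+)\le\langle Y,X^+\rangle+\langle Z,S^+\rangle=2z^Tv+\|v^+\|^2-\|v\|^2\le\|v^+\|^2-2r\omega .$$
By (3), this means $\psi(v^+)\ge1$. □

### 4.3 Iteration Bound

**Theorem 4.1** *Let $N=n\ge2$ for common steps, and $N=\lfloor n/2\rfloor\ge2$ for separate steps. For every certificate, every $v^0\in\mathcal N_0$ and every $k$, there is $v^k\in\mathcal N_k$ with*
$$\|v^k\|^2\ge(1-1/n)\,t_N^{2k+2}\,\|v^0\|^2 .$$
*In particular, $\theta_n^{\rm com}\le1-t_n^2$ and $\theta_n^{\rm sep}\le1-t_{\lfloor n/2\rfloor}^2$.*

*Proof* First let $n=rN$. Given $v^k\in\mathcal N_k$, apply the certificate to the problem of Lemma 4.3. The step cannot reach zero gap, so it produces $v^{k+1}\in\mathcal N_{k+1}$ with $\psi(v^{k+1})\ge t_N\psi(v^k)$. Lemma 4.1 gives the claim.

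For separate steps and odd $n$, set aside a smallest entry of $v^0$. Apply the construction to the other $n-1$ entries, and border $A_1$ by a zero row and column. All steps are then block diagonal, and their leading blocks are steps for the smaller problem. We repeat the argument, always following the spectrum of the leading block. Its initial squared norm is at least $(1-1/n)\|v^0\|^2$. □

By (2), $(\log t_N)^2\le1/\omega-1\le1/(2N-2)$. A certificate that reduces the gap by a factor $e^L$ therefore needs at least $\sqrt{(N-1)/2}\,L-O(1)$ iterations.

### 4.4 Sharpness for Common Steps

**Theorem 4.2** *For every $n\ge2$, $\theta_n^{\rm com}=1-t_n^2$. This value is attained by a step whose function $f$ depends only on the current spectrum.*

*Proof* Take $N=n$ in (2). Put $a=t/(1+t^2)=\omega/(1+\omega)$ and $\rho=\sqrt{n(1+\omega)/2}$. Direct calculation gives
$$n-1+a=n\omega,\qquad n-1+a^2=4a^2\rho^2,\qquad \frac{n-1+a}{\sqrt{n-1+a^2}}=\rho .$$
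By Theorem 4.1, it suffices to find a step that preserves the condition $e^Tv\ge\rho\|v\|$ and multiplies the gap by $t^2$.

Normalize $\|V\|=1$, and let $T=\mathrm{Tr}\,V\ge\rho$. Take Darvay's step $f(V)=2(hE-V)$ with $h=(1+t^2)/(2T)$. The new scaled matrices are $h(E\pm Q)$, where $Q=(D_X-D_S)/(2h)$. By orthogonality,
$$\|Q\|^2=\|hE-V\|^2/h^2=n-t^2/h^2=n-4a^2T^2\le1-a^2 .$$
Thus the step is strictly feasible, and the new gap is $h^2(n-\|Q\|^2)=t^2$.

The new spectrum has entries $h\sqrt{1-\lambda_i(Q)^2}$. Put $a'=\sqrt{1-\|Q\|^2}\in[a,1]$. Since $1-\sqrt{1-x}$ is superadditive,
$$\frac{e^Tv^+}{\|v^+\|}\ge\frac{n-1+a'}{\sqrt{n-1+a'^2}}\ge\rho .$$
The last inequality holds because the middle expression increases in $a'$ on $[0,1]$. □

### 4.5 The LO Case

Theorem 4.2 shows that knowledge of the data does not improve the certifiable rate of common steps in SDO. In LO it does.

**Theorem 4.3** *Restrict Definition 3.1 to LO problems. There are constants $\gamma>1/\sqrt2$ and $a>0$ such that, for all large $n$, the number $\theta=1-(1-\gamma/\sqrt n)^2$ is certifiable using Darvay's direction with step lengths in $\{1-a,1,1+a\}$.*

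*Proof* Put $\tau=1-\gamma/\sqrt n$, with $\gamma$ to be chosen close to $1/\sqrt2$. Define
$$\mathcal N_{2k}=\{\tau^{2k}v:\|e-v\|^2\le\tfrac34\},\qquad \mathcal N_{2k+1}=\{\tau^{2k}(e-b):b\ge0,\ \|b\|_1\le\tfrac12\}.$$
By homogeneity it suffices to treat $k=0$.

From $v\in\mathcal N_0$, the step $f(v)=2(1-v)$ gives scaled vectors $e\pm q$ with $\|q\|^2\le3/4$. Since
$$1-\sqrt{1-x}\le2x/3\qquad(0\le x\le3/4), \tag{7}$$
the new spectrum lies in $\mathcal N_1$.

From $v=e-b\in\mathcal N_1$, take $f(v)=2\alpha(\tau-v)$. The new scaled vectors are
$$e-(1-\alpha)b-\alpha\gamma e/\sqrt n\pm\alpha q,$$
where $q$ does not depend on $\alpha$. With $\xi_i=q_i^2$, orthogonality gives
$$\|\xi\|_1=\|\tau e-v\|^2=\gamma^2+\|b\|^2+O(n^{-1/2}). \tag{8}$$
Define
$$d_i=1-\sqrt{(1-(1-\alpha)b_i)^2-\alpha^2\xi_i},\qquad \Gamma(\alpha,b,\xi)=\tfrac12(2-\alpha)^2+\|d\|^2 .$$

For $|\alpha-1|\le0.02$ and $\|\xi\|_1\le0.8$, all radicands exceed $0.1$. Hence the step is strictly feasible for large $n$, and $\|d\|_1=O(1)$. Also, $\Gamma$ is Lipschitz in $(b,\xi)$ for the $1$-norm, uniformly in $n$. The new spectrum satisfies $v_i^+=1-d_i-\alpha\gamma/\sqrt n+O(\xi_i/\sqrt n)$, so
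$$\|e-v^+/\tau^2\|^2=(2-\alpha)^2\gamma^2+\|d\|^2+O(n^{-1/2}). \tag{9}$$

We claim that there are absolute constants $a\in(0,0.02]$ and $\epsilon>0$ such that
$$\min_{\alpha\in\{1-a,1,1+a\}}\Gamma(\alpha,b,\xi)\le\tfrac34-\epsilon\quad\text{whenever }\|\xi\|_1=\tfrac12+\|b\|^2. \tag{10}$$

Consider first $b=\frac12e_j$ and $\xi=\frac34e_l$. At $\alpha=1$ we have $\Gamma=3/4$. The derivative $\partial\Gamma/\partial\alpha$ there is $1/2$ if $j\ne l$, and $-1/2$ if $j=l$. So, for a small fixed $a$, the minimum in (10) is below $3/4$ by a fixed amount. By the Lipschitz property, it stays below $3/4$ by a fixed amount within $1$-norm distance $6\nu$ of these pairs, for some absolute $\nu>0$.

Now take a general pair as in (10), and note that $\|\xi\|_1\le3/4$. There are two cases.

- If $\|\xi\|_\infty>3/4-\nu$, then $\frac12\|b\|_\infty\ge\|b\|^2>1/4-\nu$. The pair is then within distance $4\nu+2\nu$ of one just treated.
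- Otherwise, (7) gives $\Gamma(1,b,\xi)\le\frac12+\frac49\|\xi\|_\infty\|\xi\|_1\le\frac34-\frac\nu3$.

This proves (10).

Finally, let $\gamma^2=1/2+\eta$. By (8), rescaling $\xi$ to meet the condition in (10) changes it by $O(\eta+n^{-1/2})$ in the $1$-norm. For the best of the three step lengths, (9) is therefore at most $3/4-\epsilon+O(\eta+n^{-1/2})$. For a small fixed $\eta>0$ and large $n$, we obtain $v^+\in\mathcal N_2$. □

## 5 An IPM with Separate NT-steps

### 5.1 The Generic Algorithm

We now show that the lower bound for separate steps is asymptotically within ten percent of the truth. Put
$$\beta=1-\frac1{\sqrt2},\qquad \rho=\sqrt{n-\beta},\qquad g_*=2\sqrt2-2,\qquad \mathcal C=\{v\ge0:e^Tv\ge\rho\|v\|\},$$
and define $\theta\in(0,1)$ by
$$\frac{n\theta^2}{4(1-\theta)}=g_*. \tag{11}$$
Since $\rho^2>n-1$, every nonzero vector in $\mathcal C$ is positive. Let $\mathcal D=\mathrm{span}\{E,V\}$.

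> **Input:** $\varepsilon>0$ and a strictly feasible pair $(X,S)$ with spectrum in $\mathcal C$.
>
> **while** $\mathrm{Tr}(XS)>\varepsilon$ **do**
>
> 1. Solve the scaled NT system for the right-hand sides $E$ and $V$.
> 2. Over $D_X\in\Pi\mathcal D$ and $D_S\in\Pi^\perp\mathcal D$, maximize $F(X^+,S^+)$ subject to $X^+,S^+\succeq0$ and $\mathrm{Tr}(X^+S^+)=(1-\theta)\mathrm{Tr}(XS)$.
> 3. Set $(X,S):=(X^+,S^+)$.

**Fig. 1** Feasible IPM with separate NT-steps

Step 1 needs one factorization. By (1) and Lemma 2.1, step 2 is a convex problem in four variables. We assume that it is solved exactly.

### 5.2 Analysis of One Step

**Lemma 5.1** *If the current spectrum is a positive vector in $\mathcal C$, then step 2 has a solution. This solution is strictly feasible and has its spectrum in $\mathcal C$.*

*Proof* We work in the scaled space and normalize $\|V\|=1$. Then $T:=\mathrm{Tr}\,V$ lies in $[\rho,\sqrt n]$.

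Consider the positive semidefinite pairs in $(V+\Pi\mathcal D)\times(V+\Pi^\perp\mathcal D)$ whose gap $G$ lies in $[1-\theta,1]$ and for which $F\ge\rho\sqrt G$. They are strictly feasible. By (1) they form a compact set, which contains $(V,V)$. Let $(X^+,S^+)$ have the least gap $t^2$ in this set, with $t>0$. It suffices to show $t^2=1-\theta$, so suppose $t^2>1-\theta$.

*Optimality conditions.* The pair is a local minimizer of $G$ subject to $F\ge\rho\sqrt G$. The affine function $G$ is not constant, since $D_X+D_S=V$ is possible. By the Fritz John conditions, $F=\rho t$, and the gradient of $2F$ on our affine space is a multiple $\eta$ of that of $G$.

Let $W$ be as in Lemma 2.1, and put
$$Y=W^{-1}-E,\quad Z=W-E,\quad J=E-\eta V,\quad K=\tfrac12(Y+Z)\succeq0 .$$
Write $\kappa=\mathrm{Tr}\,K$ and $\nu=\langle K,V\rangle\ge0$. The gradient condition reads
$$Y+J\perp\Pi\mathcal D,\qquad Z+J\perp\Pi^\perp\mathcal D. \tag{12}$$
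Together with (1), it gives
$$2\rho t=\langle W^{-1},X^+\rangle+\langle W,S^+\rangle=2T+2\nu-\eta(1-t^2). \tag{13}$$

*Elimination of the data.* Let the subscripts $d$ and $o$ denote components in $\mathcal D$ and in $\mathcal D^\perp$. By (12), the isometry $\Pi-\Pi^\perp$ changes the sign of the $d$-component of $Y+J$ and preserves that of $Z+J$. It therefore preserves the norms of their $o$-components, which are $\|Y_o\|$ and $\|Z_o\|$. Since it also preserves inner products,
$$\langle Y+J,Z+J\rangle\le-\langle Y_d+J,Z_d+J\rangle+\|Y_o\|\|Z_o\| .$$
As $\langle Y,Z\rangle=-2\kappa$, this becomes
$$-2\kappa+4\langle K,J\rangle+2\|J\|^2\le\|Y_o\|\|Z_o\|-\langle Y_d,Z_d\rangle. \tag{14}$$

Put $p=(Y_d,\|Y_o\|)$ and $q=(Z_d,-\|Z_o\|)$. The right-hand side of (14) equals $\frac14(\|p-q\|^2-\|p+q\|^2)$. By the triangle inequality and Lemma 2.3, it is at most
$$\tfrac14(\|Y\|+\|Z\|)^2-\|K_d\|^2\le\kappa^2+2\kappa-\|K_d\|^2 .$$
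Using $\langle K,J\rangle=\kappa-\eta\nu$, we obtain
$$2\|J\|^2-4\eta\nu\le\kappa^2-\|K_d\|^2. \tag{15}$$

*A scalar inequality.* Put $u=\eta t-\rho$. From (13) and $\|J\|^2=n-2\eta T+\eta^2$, the left-hand side of (15) equals $2(u^2+\beta)$.

The matrix $E-TV\in\mathcal D$ has squared norm $n-T^2\le\beta$. Hence $0\le\kappa\le T\nu+\sqrt\beta\|K_d\|$. The Cauchy–Schwarz inequality gives $\kappa^2\le n\nu^2/(1-\beta)+\|K_d\|^2$. Since $2(1-\beta)=\sqrt2$, inequality (15) implies
$$\sqrt2\,(u^2+\beta)\le n\nu^2. \tag{16}$$

On the other hand, (13) and $T\ge\rho$ yield
$$0\le\nu\le u\,\frac{1-t^2}{2t}+\rho\,\frac{(1-t)^2}{2t}.$$
Let $g=n(1-t^2)^2/(4t^2)$, and note that $g\ge n(1-t)^2/t$. Applying the Cauchy–Schwarz inequality again,
$$n\nu^2\le(u^2+\beta)\Big(g+\frac{g^2}{4\beta}\Big).$$
By (11), the assumption $t^2>1-\theta$ means $g<g_*$. But $g_*+g_*^2/(4\beta)=\sqrt2$, which contradicts (16). □

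### 5.3 Iteration Bound

**Theorem 5.1** *From a strictly feasible pair with spectrum in $\mathcal C$ and gap $G_0>\varepsilon$, the algorithm in Fig. 1 stops after at most*
$$\Big\lceil0.55\sqrt{n+1}\,\log\frac{G_0}\varepsilon\Big\rceil$$
*iterations.*

*Proof* By Lemma 5.1, every iteration is well defined and multiplies the gap by $1-\theta$. From (11) and $\operatorname{arsinh}x\ge x/\sqrt{1+x^2}$,
$$-\log(1-\theta)=2\operatorname{arsinh}\sqrt{g_*/n}\ge\frac{2\sqrt{g_*}}{\sqrt{n+1}} .$$
Finally, $2\sqrt{g_*}>1.82>1/0.55$. □

**Remark 5.1** The starting condition $\delta\le2^{-1/4}$ of [1] costs three additional steps. By [1, Corollary 3.1], a full step in that neighborhood is strictly feasible and gives $\delta^+\le\delta^2$, so three steps give $\delta\le1/4$. Then
$$n-(e^Tv)^2/\|v\|^2\le\|e-v/\sqrt\mu\|^2\le4\delta^2<\beta .$$

Theorem 4.1 and Lemma 5.1 together give the following result.

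**Corollary 5.1** *As $n\to\infty$,*
$$2\sqrt{2\sqrt2-2}-o(1)\le\sqrt n\,\theta_n^{\rm sep}\le2+o(1).$$

## 6 Conclusions

Within spectrum-based analysis, common NT-steps can improve the iteration bound of [1] by an asymptotic factor of exactly $2$. Adaptivity contributes nothing to this factor in SDO, although it does in LO. Separate primal and dual steps improve the bound by a factor between $2.57$ and $2\sqrt2\approx2.83$. For large $n$, the method in Fig. 1 guarantees a gap reduction at which the algorithm of [1] can lose feasibility.

The exact constant for separate steps remains open. It would also be interesting to know how much is gained by analyses that use the orthogonality of primal and dual steps from different iterations, since Definition 3.1 discards that information.
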